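# NysCheck: composite convex optimization at the matvec cost of conjugate gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many products with the data matrix $A$ are needed to minimize a smooth convex loss plus a convex regularizer. The guarantee of Zhao, Frangella and Udell for NysADMM covers quadratic losses and needs a random sketch whose size is proportional to the effective dimension. We show that a deterministic Nyström approximation, built while the optimizer runs, pays only for the eigenvalues above a threshold, however large they are.

Let $\lambda_j$ be the eigenvalues of $A^TA$ and let $R$ be the initial distance to the solution set. For every 1-smooth convex loss and every convex regularizer, our algorithm NysCheck reaches objective error $\varepsilon R^2$ with $O(\min_j\{j+\sqrt{\lambda_{j+1}/\varepsilon}\})$ products, plus a doubly logarithmic term. That term is constant for the squared loss. For every spectral profile, we prove that no randomized algorithm improves the leading term by more than a constant factor. We also sharpen the NysADMM guarantee without changing its outer iteration, using a subproblem solver whose leading constants are optimal.

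## 1 Introduction

We study the problem

$$\text{minimize}_{x\in\mathbb R^d}\quad F(x)=\ell(Ax)+r(x).\tag{1}$$

Here $A\in\mathbb R^{n\times d}$ is a data matrix, $\ell$ is convex with Lipschitz gradient, and $r$ is closed, proper and convex. We rescale $A$ and $\ell$ so that $\nabla\ell$ is 1-Lipschitz, and we suppose the solution set $X_\star$ is nonempty. The standard example is the lasso, with the squared loss $\ell(y)=\frac12\|y-b\|^2$ and an $\ell_1$ penalty. For large dense data, the natural unit of cost is a *matvec*, a product of $A$ or $A^T$ with a vector.

For the squared loss, each iteration of the alternating direction method of multipliers (ADMM) solves a linear system with matrix $H+\rho I$, where $H=A^TA$. NysADMM (Zhao et al., 2022) solves these systems by conjugate gradients (CG) with a randomized Nyström preconditioner. Write $d_{\rm eff}(\rho)=\operatorname{tr}(H(H+\rho I)^{-1})$. By Theorems 4.1 and 4.3 of that paper, with probability at least $1-\delta$ the method converges and its first $K$ iterations need

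$$8\Big(\sqrt{d_{\rm eff}(\rho)}+\sqrt{8\log(16/\delta)}\Big)^2+\sum_{k<K}\Big(4+\Big\lceil 2\log\frac{B}{\rho\varepsilon^k}\Big\rceil\Big)\tag{2}$$

products with $H$. Here the $\varepsilon^k$ are summable tolerances and $B$ is an assumed bound on the right-hand sides.

This guarantee has three limitations. It requires a quadratic loss. It does not bound the total cost of reaching a given accuracy. Finally, $d_{\rm eff}(\rho)$ charges for small eigenvalues, which cause no ill-conditioning. To see the last point, let

$$N(\theta)=\#\{j:\lambda_j(H)>\theta\}.$$

Then $N(\rho)\le 2d_{\rm eff}(\rho)$ always holds. However, $H=\operatorname{diag}(\lambda,\rho,\dots,\rho)$ with $\lambda>\rho$ has $N(\rho)=1$ and $d_{\rm eff}(\rho)\ge d/2$.

We remove all three limitations. The idea is to make the Nyström approximation accurate only along the directions that the optimizer visits.

### 1.1 Contributions

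1. We solve (1) deterministically to error $\varepsilon\operatorname{dist}(x^0,X_\star)^2$ with $O(\mathcal C(\varepsilon))$ matvecs plus a doubly logarithmic term, where
$$\mathcal C(\varepsilon)=\min_{0\le j\le d}\Big\{j+\sqrt{\lambda_{j+1}/\varepsilon}\Big\},\qquad\lambda_{d+1}=0.\tag{3}$$
This is the order of the classical CG bound for least squares without a regularizer.
2. We prove a matching lower bound against randomized algorithms, for every spectral profile.
3. For the ADMM iteration of Zhao et al., we replace the first term of (2) by $N(\rho)$ and the coefficient 2 of the logarithm by $0.57$. There is no failure probability and no boundedness assumption.
4. We show that both leading constants of our subproblem solver are optimal for solving a sequence of linear systems.

### 1.2 Related work

Frangella et al. (2021) analyze Nyström preconditioning in terms of $d_{\rm eff}$. Chen et al. (2025) use block Krylov test matrices, which give a constant condition number after $O((1+N(\rho))\log d)$ randomized products. Frangella et al. (2023) extend the convergence theory of NysADMM to non-quadratic losses, with an $O(1/K)$ rate and a linear rate under strong convexity. Spectrum-dependent accelerated rates are known for the elastic net (Mai and Johansson, 2019) and for unconstrained quadratics (Liu et al., 2023). Both use randomized eigenvector computations and lose logarithmic factors. Ouyang (2026) builds a low-rank model during the iteration to minimize quadratics over the $\ell_1$ ball.

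The closest precursor of NysCheck is the "smooth until proven guilty" method of Karmarkar et al. (2025) for matrix games. We borrow its plan of testing each step and enlarging a low-rank model when the test fails. There, failures are bounded through a norm of the remaining matrix, which gives quantities such as $\operatorname{tr}(H)/\theta$. Our update bounds them by $2N(\theta)$. The outer iteration combines the correction step of Tseng (2000), the relative error rule of Solodov and Svaiter (1999), and the stepsizes of Chambolle and Pock (2011).

Our ADMM subproblem solver is a Krylov recycling method of a familiar kind (Saad et al., 2000; Gosselet et al., 2013; Gaul and Schlömer, 2015). Its analysis uses the outlier polynomial of Axelsson and Lindskog (1986). What we add is a sharp count over the whole sequence of solves, which does not assume that any Ritz vector has converged.

Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026) prove randomized lower bounds for a single linear system. Dereziński et al. also treat outlying singular values. Our lower bounds use the hidden Gaussian block technique, as in Braverman et al. To cover every spectral profile, we need a hard instance whose rank is proportional to the query budget, and we obtain it from a martingale estimate.

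### 1.3 Organization of the paper

Section 2 describes the algorithms and Section 3 gives applications. Section 4 states the upper and lower bounds, and Section 5 concludes. The proofs are in Appendix A.

### 1.4 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $H$. We set $H_\rho=H+\rho I$, $F_\star=\min F$ and $\log_+=\max\{\log,0\}$. The conjugate $\ell^*$ is 1-strongly convex. Arithmetic is exact, and $\ell$ and $r$ are known to the algorithm, so only access to $A$ or $H$ is charged.

## 2 Algorithm

### 2.1 Nyström approximation on demand

Let $\Omega\in\mathbb R^{d\times s}$ have orthonormal columns, and let $\Pi$ be the orthogonal projector onto $\operatorname{range}(A\Omega)$. Define

$$\hat A=\Pi A=(A\Omega)(\Omega^TH\Omega)^\dagger(H\Omega)^T,\qquad D=A-\hat A .$$

Then $\hat A^T\hat A$ is the Nyström approximation of $H$ with test matrix $\Omega$, and $H=\hat A^T\hat A+D^TD$. We store $A\Omega$ and $H\Omega$. A product with $\hat A$ or $\hat A^T$ then needs no matvec, and a product with $D$ or $D^T$ needs one.

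Fix a threshold $\theta>0$. Call $v$ a *witness* if $\|Dv\|^2>2\theta\|v\|^2$. Given a witness, the operation **Refine**$(v)$ appends the column

$$D^TDv/\|D^TDv\|$$

to $\Omega$ and updates $A\Omega$ and $H\Omega$. It costs at most four matvecs.

### 2.2 NysCheck

Problem (1) is the primal problem of the saddle function

$$\Phi(x,p)=\langle p,Ax\rangle-\ell^*(p)+r(x).$$

At $(x^k,p^k)$, with weights $\beta,\gamma>0$, we take an approximate proximal step $(a,c)$ in which $\hat A$ stands in for $A$. That is, we find $(a,c)$ and errors $(e,e')$ with

$$\begin{aligned}
\beta(e-a)&\in\partial r(x^k+a)+A^Tp^k+\hat A^Tc,\\
\gamma(e'-c)&\in\partial\ell^*(p^k+c)-Ax^k-\hat Aa,\\
\beta\|e\|^2+\gamma\|e'\|^2&\le\tfrac14\big(\beta\|a\|^2+\gamma\|c\|^2\big).
\end{aligned}\tag{4}$$

Once $Ax^k$ and $A^Tp^k$ are known, (4) needs no matvecs. With zero errors it is a strongly monotone inclusion, which ADMM in its Douglas–Rachford form solves using the proximal maps of $\ell$ and $r$ and linear algebra with $\hat A$. Started at zero, this inner iteration meets (4) in finitely many steps. Its residual tends to zero, which suffices if the exact step is nonzero. If the exact step is zero, the first residual already vanishes.

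> **Algorithm 1: NysCheck**
>
> **Input:** $x^0$, $p^0$, threshold $\theta>0$, parameter $\Lambda\ge\theta$, iteration count $K$.
>
> Start with $\Omega$ empty and $\gamma_0=\sqrt{\theta/\Lambda}$. For $k=0,\dots,K-1$, with $\gamma=\gamma_k$ and $\beta=8\theta/\gamma$:
>
> 1. Compute $Ax^k$ and $A^Tp^k$.
> 2. Solve (4). Compute $Da$ and $D^Tc$.
> 3. If $\|Da\|^2>2\theta\|a\|^2$, call Refine$(a)$ and return to step 2. Otherwise, if $\|D^Tc\|^2>2\theta\|c\|^2$, call Refine$(D^Tc)$ and return to step 2.
> 4. Set $\tilde x^k=x^k+a$, $\tilde p^k=p^k+c$, $\gamma_{k+1}=\sqrt{\gamma^2+\gamma}$, and
> $$x^{k+1}=\tilde x^k-e-\frac{D^Tc}{\beta},\qquad p^{k+1}=\tilde p^k-\frac{\gamma e'-Da}{\gamma+1}.$$
>
> **Output:** $\bar x=\sum_{k<K}\gamma_k\tilde x^k\big/\sum_{k<K}\gamma_k$.

### 2.3 NysADMM with a recycled test matrix

A test matrix built on demand also helps when the ADMM iteration is left as it is. Inexact ADMM for minimizing $f(x)+h(Mx)$ is

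$$\begin{aligned}
x^{k+1}&\approx\operatorname{argmin}_x\{f(x)+\tfrac\rho2\|Mx-z^k+u^k\|^2\},\\
z^{k+1}&=\operatorname{argmin}_z\{h(z)+\tfrac\rho2\|Mx^{k+1}-z+u^k\|^2\},\\
u^{k+1}&=u^k+Mx^{k+1}-z^{k+1}.
\end{aligned}\tag{5}$$

We use two splittings of (1).

* **Quadratic loss.** As in Zhao et al., $M=I$, $f$ is the loss plus any convex quadratic part of $r$, and $h$ is the remaining convex part. In this case $H$ denotes $\nabla^2f$.
* **General loss.** In graph form (Parikh and Boyd, 2014), $f=0$, $Mx=(Ax/\sqrt\rho,\,x)$ and $h(w,z)=\ell(\sqrt\rho\,w)+r(z)$.

In both cases the $x$-update is a system $H_\rho x=y^k$ with a fixed matrix. Store $Y=H_\rho\Omega$ and define

$$S=H_\rho-Y(\Omega^TY)^{-1}Y^T,\qquad Z=I-\Omega(\Omega^TY)^{-1}Y^T .$$

Thus $S$ is the error of the Nyström approximation of $H_\rho$.

> **Algorithm 2: Recycled Nyström solver**
>
> **Input:** right-hand side $y$, tolerance $\eta>0$, threshold $\theta_0\ge0$. The matrix $\Omega$ starts empty and persists between calls.
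>
> 1. Set $w=Z^Ty$. Run MINRES on $Sv=w$ from $v=0$ until $\|w-Sv\|\le\eta\|y\|$.
> 2. Set $x=\Omega(\Omega^TY)^{-1}\Omega^Ty+Zv$.
> 3. Compute the Ritz pairs of $S$ on the Krylov space just used. If at least two Ritz values exceed $\rho+\theta_0$, append the Ritz vectors of all such values to $\Omega$.
>
> **Output:** $x$.

Each MINRES step uses one product with $H$ and $O(d(1+s))$ further arithmetic. The new columns of $Y$ are combinations of products already computed. Table 1 compares the resulting costs.

**Table 1.** Products with $H$ in $K$ ADMM iterations for a quadratic loss, with $L_k=\log_+(B/(\rho\varepsilon^k))$.

| Subproblem solver | Products | Deterministic |
|---|---|---|
| CG without reuse | $O(KN(\rho)+\sum_k(1+L_k))$ | yes |
| Gaussian Nyström | $O(d_{\rm eff}(\rho)+\log(16/\delta))+\sum_k(4+\lceil2L_k\rceil)$ | no |
| Block Krylov Nyström | $O((1+N(\rho))\log d+\sum_k(1+L_k))$ | no |
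| Algorithm 2 | $N(\rho)+\sum_k(2+\lceil0.57L_k\rceil)$ | yes |

## 3 Applications

### 3.1 Lasso and elastic net

These problems have the squared loss, so Corollary 4.2 below gives $O(1+\mathcal C(\varepsilon))$ matvecs. If $\lambda_j\le j^{-\alpha}$ and $\varepsilon\le1$, this is $O(\varepsilon^{-1/(2+\alpha)})$ in every dimension. The standard bound for accelerated proximal gradient is $O(\varepsilon^{-1/2})$. For $\lambda_j=j^{-\alpha}$ with $\alpha\le1$, the effective dimension in (2) grows without bound with $d$.

### 3.2 Regularized logistic regression

The logistic loss has a $\frac14$-Lipschitz gradient, so our results apply with $A/2$ in place of $A$. The Hessian of the loss changes along the iteration. Because we approximate $A$ itself, one test matrix serves the whole run.

### 3.3 Support vector machine

The dual kernel SVM minimizes a convex quadratic over a box intersected with a hyperplane. The first splitting of Section 2.3 applies, and Algorithm 2 needs only products with the kernel matrix.

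## 4 Convergence analysis

We begin with the guarantee for NysCheck.

**Theorem 4.1.** Let $x_\star\in X_\star$ and $p_\star=\nabla\ell(Ax_\star)$. Suppose $\|x^0-x_\star\|\le R$ and $\|p^0-p_\star\|^2\le\Lambda R^2$. For an integer $t\ge1$, run Algorithm 1 with

$$K=t+4+\lceil\log_2\log_2(2\Lambda/\theta)\rceil .$$

Then

$$F(\bar x)-F_\star\le\frac{45\,\theta R^2}{t^2}.$$

The test matrix never has more than $2N(\theta)$ columns, and the run uses at most $4K+12N(\theta)$ matvecs.

The hypothesis on $p^0$ holds for $p^0=\nabla\ell(Ax^0)$ whenever $\Lambda\ge\lambda_1$. So the threshold $\theta$ replaces $\lambda_1$ in the accelerated rate, at a constant price for each eigenvalue above $\theta$. The best threshold need not be known.

**Corollary 4.2.** Let $\varepsilon>0$ and an upper bound $\Lambda_0\ge\lambda_1$ be given. Put $R=\operatorname{dist}(x^0,X_\star)$, which need not be known. The following are achieved deterministically.

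1. Objective error at most $\varepsilon R^2$, with $O\big(\mathcal C(\varepsilon)+\log\log(16+\Lambda_0/\varepsilon)\big)$ matvecs.
2. For the squared loss, the same error with $O(1+\mathcal C(\varepsilon))$ matvecs and without $\Lambda_0$.
3. Suppose $F(x)-F_\star\ge\frac\mu2\operatorname{dist}(x,X_\star)^2$ for all $x$, with $\mu>0$ known. For any chosen $\theta\ge\mu$ and $\varepsilon<1$, error at most $\varepsilon\mu R^2$ is achieved with
$$O\Big(N(\theta)+\sqrt{\theta/\mu}\,\log(2/\varepsilon)+\log\log(16+\Lambda_0/\theta)\Big)\quad\text{matvecs.}$$

All implied constants are absolute. The next theorem shows that the term $\mathcal C(\varepsilon)$ is necessary, even with randomization.

**Theorem 4.3.** Let $\bar\lambda_1\ge\dots\ge\bar\lambda_d\ge0$ and $\varepsilon>0$ be arbitrary, and define $\bar{\mathcal C}(\varepsilon)$ by (3) from this profile. Let $\ell=\frac12\|\cdot\|^2$ and let $r$ be the indicator function of $\{x:x_1=1\}$. Consider any randomized algorithm that uses at most $\bar{\mathcal C}(\varepsilon)/548-3$ matvecs. There is $A\in\mathbb R^{d\times d}$, with $\lambda_j(A^TA)\le\bar\lambda_j$ for all $j$, on which its output $\hat x$ satisfies

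$$F(\hat x)-F_\star>\varepsilon\operatorname{dist}(0,X_\star)^2$$

with probability at least $5/8$.

For the squared loss, these results determine the worst-case matvec complexity of (1) under every spectral profile, up to absolute constants. For general smooth losses, only the additive doubly logarithmic term separates the two bounds.

We now turn to the ADMM subproblems. For $\theta>0$, put

$$\kappa=1+\theta/\rho,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Theorem 4.4.** Call Algorithm 2 on right-hand sides $y^1,\dots,y^K$ with tolerances $\eta_1,\dots,\eta_K$, all of which may depend on earlier outputs. The $k$th output $x$ satisfies $\|y^k-H_\rho x\|\le\eta_k\|y^k\|$, and $\Omega$ never has more than $2N(\theta_0)$ columns. Simultaneously for all positive $\theta\ge\theta_0$, the number of products with $H$ is at most

$$N(\theta)+\sum_{k=1}^K\Big(1+\Big\lceil\frac{\log_+(2\sqrt\kappa/\eta_k)}{\log(1/q)}\Big\rceil\Big).$$

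This is a bound on total cost. A single solve may be long, and we make no claim about the condition number of $S$. It yields the following strengthening of (2).

**Corollary 4.5.** Run (5) with either splitting and a positive summable sequence $\varepsilon^k$. Solve the $k$th system by Algorithm 2, with $\theta_0=\rho$, to residual norm at most $\rho\varepsilon^k$. Then:

1. Each $x^{k+1}$ is within $\varepsilon^k$ of the exact update. The sequences $x^k$ and $\rho u^k$ converge to primal and dual solutions, and $B=\sup_k\|y^k\|$ is finite.
2. The test matrix has at most $2N(\rho)\le4d_{\rm eff}(\rho)$ columns.
3. The first $K$ solves use at most
$$N(\rho)+\sum_{k<K}\Big(2+\Big\lceil0.57\log_+\frac B{\rho\varepsilon^k}\Big\rceil\Big)$$
products with $H$. The general-loss splitting also needs two matvecs per iteration to apply $M$ and $M^T$.

Finally, neither the coefficient 1 of $N(\theta)$ nor the coefficient $1/\log(1/q)$ in Theorem 4.4 can be lowered.

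**Theorem 4.6.** Fix $\rho,\theta>0$, integers $N,K\ge1$, and $\eta_1,\dots,\eta_K,\delta\in(0,1)$. There is a dimension $d$ with the following property. Consider any randomized solver that accesses $H$ through products and must answer each system before seeing the next. There are a positive semidefinite $H$ with $N(\theta)\le N$ and unit vectors $y^1,\dots,y^K$ such that, with probability at least $1-\delta$, the solver either misses a residual tolerance $\eta_k$ or uses at least

$$N+\sum_{k=2}^K\Big(\frac{\log(1/(2\sqrt\kappa\,\eta_k))}{\log(1/q)}-1\Big)\quad\text{products.}$$

For $\theta=\rho$, the upper and lower bounds differ by fewer than five products for each solve after the first. Theorem 4.6 concerns arbitrary right-hand sides, which need not come from ADMM.

## 5 Conclusion

A Nyström approximation built on demand brings the spectral guarantee of CG to composite problems with any smooth convex loss, up to an additive doubly logarithmic term. It needs no randomness, and its cost involves neither the effective dimension nor a logarithm of $d$.

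Several questions remain. We do not know whether the doubly logarithmic term is necessary for non-quadratic losses. Our bounds count matvecs, and the number of low-rank inner steps needed for (4) can still grow with $\lambda_1/\theta$. We have not studied rounding errors or run numerical experiments.

## A Proofs of main results

### A.1 Preliminaries

#### A.1.1 The number of refinements

**Lemma A.1.** Starting from an empty $\Omega$, any sequence of calls to Refine on witnesses keeps the columns of $\Omega$ orthonormal and has length at most $2N(\theta)$. Moreover, if $\|D^Tc\|^2>2\theta\|c\|^2$, then $D^Tc$ is a witness.

*Proof.* Let $v$ be a witness and put $w=D^TDv$. Since $D\Omega=0$, we have $\Omega^Tw=0$. From $\|Dv\|^2=v^Tw\le\|v\|\|w\|$ and the witness inequality, we get $\|w\|^2>2\theta\|Dv\|^2$.

Let $P$ be the spectral projector of $H$ for the eigenvalues above $\theta$, so that $\|(I-P)A^T\|^2\le\theta$. Because $D=(I-\Pi)A$, we have $w=A^TDv$. Therefore

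$$\|(I-P)w\|^2\le\theta\|Dv\|^2<\tfrac12\|w\|^2 .$$

Every column $\omega$ of $\Omega$ thus has $\|P\omega\|^2>\frac12$. With $s$ orthonormal columns,

$$s/2\le\|P\Omega\|_F^2\le\operatorname{rank}P=N(\theta).$$

For the last claim, $v=D^Tc$ satisfies $0<\|v\|^2=c^TDv\le\|c\|\|Dv\|<\|v\|\|Dv\|/\sqrt{2\theta}$. ∎

#### A.1.2 Deflation by unconverged Ritz vectors

Direct calculation gives $S\Omega=0$, $\ \Omega^TZ^T=0$, $\ H_\rho Z=Z^TH_\rho Z=S$, and

$$v^TSv=\min_{\omega\in\operatorname{range}\Omega}(v-\omega)^TH_\rho(v-\omega).$$

Hence $S\succeq\rho I$ on the invariant subspace $(\operatorname{range}\Omega)^\perp$. Also, enlarging $\Omega$ decreases $S$ in the Loewner order. For $\tau>0$, let $\nu(S)$ be the number of eigenvalues of $S$ above $\tau$.

**Lemma A.2.** Suppose the vectors appended by Algorithm 2 include $j$ Ritz vectors with Ritz values above $\tau$. Then the new matrix $S_+$ satisfies $\nu(S_+)\le\nu(S)-j+1$.

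*Proof.* Let $\mathcal U$ be the span of these $j$ vectors. By the Lanczos relation, there is a single vector $g$, possibly zero, with $S\mathcal U\subseteq\mathcal U+\operatorname{span}\{g\}$.

Take the spectral subspace of $S_+$ for the eigenvalues above $\tau$, and let $\mathcal W$ be its intersection with $g^\perp$. Then $\dim\mathcal W\ge\nu(S_+)-1$. Since $S_+$ vanishes on $\mathcal U$, we have $\mathcal W\perp\mathcal U$, and so $\mathcal W\perp S\mathcal U$. For $u\in\mathcal U$ and $z\in\mathcal W$, not both zero,

$$(u+z)^TS(u+z)=u^TSu+z^TSz\ge u^TSu+z^TS_+z>\tau\|u+z\|^2 .$$

The Courant–Fischer theorem gives $\nu(S)\ge j+\nu(S_+)-1$. ∎

#### A.1.3 Adaptive queries to a Gaussian matrix

Let $G$ be an $m\times m'$ standard Gaussian matrix. For $t\ge0$, the event $\|G\|>\sqrt m+\sqrt{m'}+t$ has probability at most $e^{-t^2/2}$. When $m\ge m'$, so does the event $\sigma_{\min}(G)<\sqrt m-\sqrt{m'}-t$ (Davidson and Szarek, 2001).

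We answer the queries of a deterministic algorithm by revealing more than it asks for. After $j$ steps there are $j$-dimensional subspaces $\mathcal U\subseteq\mathbb R^m$ and $\mathcal V\subseteq\mathbb R^{m'}$ such that $G$ is known on $\mathcal V$ and $G^T$ is known on $\mathcal U$. Let $E=P_{\mathcal U^\perp}GP_{\mathcal V^\perp}$, where $P_{\mathcal X}$ is the orthogonal projector onto $\mathcal X$.

* For a query to $G$ (a *right step*), let $v$ be the normalized component of the query in $\mathcal V^\perp$. Define $\alpha>0$ and a unit vector $u$ by $Ev=\alpha u$.
* For a query to $G^T$ (a *left step*), let $u$ be the normalized component of the query in $\mathcal U^\perp$. Define $\alpha>0$ and a unit vector $v$ by $E^Tu=\alpha v$.

If the component is zero, a fixed rule selects a unit vector in that complement. We reveal $Gv$ and $G^Tu$, which determines the answer to the query, and add $u$ to $\mathcal U$ and $v$ to $\mathcal V$. In both cases

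$$E_+=(I-uu^T)E(I-vv^T)=E-\alpha^{-1}(Ev)(E^Tu)^T.\tag{6}$$

**Lemma A.3.** Let $j<\min\{m,m'\}$. Given the first $j$ steps, $E$ is a standard Gaussian map from $\mathcal V^\perp$ to $\mathcal U^\perp$, and the next step has the following law.

* In a right step, $\alpha^2\sim\chi^2_{m-j}$, $u$ is uniform on the sphere of $\mathcal U^\perp$, and $E^Tu=\alpha v+g$ with $g$ standard Gaussian on $\mathcal V_+^\perp$. The variables $\alpha,u,g$ are independent.
* In a left step, $\alpha^2\sim\chi^2_{m'-j}$, $v$ is uniform on the sphere of $\mathcal V^\perp$, and $Ev=\alpha u+g$ with $g$ standard Gaussian on $\mathcal U_+^\perp$. The variables $\alpha,v,g$ are independent.

*Proof.* Use induction on $j$. In a right step, $v$ is determined by the past, so $Ev$ and $E(I-vv^T)$ are independent standard Gaussians on their spaces. The first determines $\alpha$ and $u$. Given $u$, the second splits into its row $g^T$ along $u$ and the independent remainder $E_+$. For a left step, transpose the argument. ∎

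### A.2 Proofs of Theorem 4.1 and Corollary 4.2

#### A.2.1 Proof of Theorem 4.1

*Cost.* By Lemma A.1, step 3 calls Refine only on witnesses, and at most $2N(\theta)$ times. Each rejected trial costs at most six matvecs, including the refinement. Apart from rejected trials, each iteration costs four.

*One iteration.* Consider the accepted trial of iteration $k$, and write $\tilde x=\tilde x^k$ and $\tilde p=\tilde p^k$. Use the norm $\|(a,c)\|_k^2=\beta\|a\|^2+\gamma\|c\|^2$. Put

$$\xi=e+D^Tc/\beta,\qquad\xi'=e'-Da/\gamma,\qquad p'=\tilde p-\xi'.$$

Both tests were passed and $\beta\gamma=8\theta$, so

$$\|(D^Tc/\beta,-Da/\gamma)\|_k^2\le2\theta\big(\|c\|^2/\beta+\|a\|^2/\gamma\big)=\tfrac14\|(a,c)\|_k^2 .$$

The last line of (4) and the triangle inequality then give

$$\|(\xi,\xi')\|_k\le\|(a,c)\|_k.\tag{7}$$

Since $x^{k+1}=\tilde x-\xi$, the inclusions in (4) become

$$\beta(x^k-x^{k+1})\in\partial r(\tilde x)+A^T\tilde p,\qquad\gamma(p^k-p')\in\partial\ell^*(\tilde p)-A\tilde x .$$

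These no longer involve $\hat A$, so changes of the model do not affect the rest of the argument. By convexity of $r$ and strong convexity of $\ell^*$, every $p\in\operatorname{dom}\ell^*$ satisfies

$$\Phi(\tilde x,p)-\Phi(x_\star,\tilde p)\le\beta\langle x^k-x^{k+1},\tilde x-x_\star\rangle+\gamma\langle p^k-p',\tilde p-p\rangle-\tfrac12\|\tilde p-p\|^2 .$$

Expand the inner products as

$$\begin{aligned}
2\langle x^k-x^{k+1},\tilde x-x_\star\rangle&=\|x^k-x_\star\|^2-\|x^{k+1}-x_\star\|^2+\|\xi\|^2-\|a\|^2,\\
2\langle p^k-p',\tilde p-p\rangle&=\|p^k-p\|^2-\|p'-p\|^2+\|\xi'\|^2-\|c\|^2 .
\end{aligned}$$

By (7), the terms in $\xi,\xi',a,c$ have a nonpositive weighted sum. Also $p^{k+1}=(\gamma p'+\tilde p)/(\gamma+1)$, so

$$\gamma\|p'-p\|^2+\|\tilde p-p\|^2\ge(\gamma+1)\|p^{k+1}-p\|^2 .$$

Multiply by $\gamma_k$ and use $\Phi(x_\star,\tilde p)\le F_\star$. We obtain

$$\gamma_k\big(\Phi(\tilde x^k,p)-F_\star\big)\le V_k-V_{k+1},\qquad V_k=4\theta\|x^k-x_\star\|^2+\tfrac12\gamma_k^2\|p^k-p\|^2.\tag{8}$$

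*Summation.* Let $\Delta=F(\bar x)-F_\star$, which is finite because each $\tilde x^k$ lies in $\operatorname{dom}r$. Choose $p=\nabla\ell(A\bar x)$, so that $\Phi(\bar x,p)=F(\bar x)$. Smoothness of $\ell$ and the optimality condition $-A^Tp_\star\in\partial r(x_\star)$ give

$$\tfrac12\|p-p_\star\|^2\le\ell(A\bar x)-\ell(Ax_\star)-\langle p_\star,A(\bar x-x_\star)\rangle\le\Delta.\tag{9}$$

Hence $\frac12\|p^0-p\|^2\le\Lambda R^2+2\Delta$. Sum (8), using convexity of $\Phi(\cdot,p)$ and $\sum_{k<K}\gamma_k=\gamma_K^2-\gamma_0^2$:

$$(\gamma_K^2-\gamma_0^2)\Delta\le4\theta R^2+\gamma_0^2(\Lambda R^2+2\Delta).$$

Since $\gamma_0^2=\theta/\Lambda\le1$, this yields $(\gamma_K^2-3)\Delta\le5\theta R^2$.

*Growth of the weights.* From $\gamma_{k+1}\ge\sqrt{\gamma_k}$ we get $\gamma_j\ge\gamma_0^{2^{-j}}\ge\frac12$ at $j=\lceil\log_2\log_2(2\Lambda/\theta)\rceil$. Once $\gamma_k\ge\frac13$, we have $\gamma_{k+1}\ge\gamma_k+\frac13$. Therefore $\gamma_K\ge\frac{11}6+\frac t3$ and $\gamma_K^2-3\ge t^2/9$, which proves the bound. ∎

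#### A.2.2 Proof of Corollary 4.2

Let $x_\star$ be the solution nearest to $x^0$.

*Item 1.* Put $t_0=4+\lceil\log_2\log_2(2+90\Lambda_0/\varepsilon)\rceil$. For $t=t_0,2t_0,4t_0,\dots$, run Algorithm 1 as in Theorem 4.1 with

$$\theta=\varepsilon t^2/45,\qquad\Lambda=\max\{\Lambda_0,\theta\},\qquad p^0=\nabla\ell(Ax^0).$$

Abandon a run at its $(2t+1)$st rejection, and stop at the first run that finishes. That run has error at most $\varepsilon R^2$.

Each run has $K\le2t$ and costs $O(t)$ matvecs. Let $j$ attain the minimum in (3). If $t\ge7\mathcal C(\varepsilon)$, then $t\ge j$ and $\theta\ge\lambda_{j+1}$. Thus $N(\theta)\le t$, and the run finishes. Summing the geometric series gives a total of $O(t_0+\mathcal C(\varepsilon))$.

*Item 2.* We begin each run with a step that produces a better $p^0$. Find $v$ and $e$ with $\|e\|\le\frac12\|v\|$ and

$$4\theta(e-v)\in\partial r(x^0+v)+A^T(Ax^0-b)+\hat A^T\hat Av .$$

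This is solved in the same way as (4). If $v$ is a witness, call Refine$(v)$ and repeat, counting this as a rejection. The run then continues with the resulting $\Omega$, so Lemma A.1 bounds all of its rejections together.

For the accepted $v$, put $z=x^0+v-x_\star$. We have $4\theta(e-v)+D^TDv\in\partial F(x^0+v)$ and $0\in\partial F(x_\star)$. Monotonicity of $\partial r$ gives

$$\|Az\|^2\le4\theta\langle e-v,z\rangle+\langle Dv,Dz\rangle .$$

Since $\|z-v\|=R$, we have $\langle e-v,z\rangle\le-\frac12\|v\|^2+\frac32R\|v\|$. Since $v$ is not a witness and $\|Dz\|\le\|Az\|$, we have $\langle Dv,Dz\rangle\le\theta\|v\|^2+\frac12\|Az\|^2$. Consequently

$$\tfrac12\|Az\|^2\le\theta\big(6R\|v\|-\|v\|^2\big)\le9\theta R^2 .$$

So $p^0=A(x^0+v)-b$ satisfies the hypothesis of Theorem 4.1 with $\Lambda=18\theta$. The argument for item 1 now applies with $t_0=7$.

*Item 3.* Use $t=\lceil\sqrt{180\theta/\mu}\rceil$, and start with $p^0=\nabla\ell(Ax^0)$ and $\Lambda=\max\{\Lambda_0,\theta\}$. One run gives $\Delta\le\mu R^2/4$, hence $\operatorname{dist}(\bar x,X_\star)^2\le R^2/2$. Inequality (9) holds for every solution, so $\|\nabla\ell(A\bar x)-p_\star\|^2\le\theta R^2/2$.

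We may therefore restart from $(\bar x,\nabla\ell(A\bar x))$ with $R^2$ halved and $\Lambda=\theta$. Keep $\Omega$ across restarts, so that there are at most $2N(\theta)$ rejections in total. After $O(\log(2/\varepsilon))$ runs the error is at most $\varepsilon\mu R^2$. ∎

### A.3 Proof of Theorem 4.3

*The instance.* Let $m$ be the largest integer in $\{1,\dots,d-1\}$ with $\bar\lambda_m>136^2\varepsilon m^2$, and let $m=0$ if there is none. Then $\bar{\mathcal C}(\varepsilon)\le137(m+1)$: take $j=d$ in (3) if $m=d-1$, and $j=m$ otherwise. If the algorithm's budget $T$ satisfies $0\le T\le\bar{\mathcal C}(\varepsilon)/548-3$, it follows that $m\ge8$ and $T+1\le m/4$.

Let $G$ be an $m\times(m+1)$ standard Gaussian matrix. Let $A$ be $\sqrt{\bar\lambda_m/(9m)}\,G$, padded with zeros. We ignore the padded coordinates. With probability at least $7/8$ we have $\|G\|\le3\sqrt m$. On this event $A$ respects the profile, because it has rank $m$ and $\|A\|^2\le\bar\lambda_m$.

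The null space of $G$ is spanned by a uniformly distributed unit vector $\zeta$. Thus $F_\star=0$, and $\zeta/\zeta_1$ is a solution. The density of $\zeta_1$ is at most $\sqrt{m/(2\pi)}$, so $\operatorname{dist}(0,X_\star)^2\le64m$ with probability at least $7/8$.

*A dual certificate.* Fix the random seed of the algorithm, and assume without loss of generality that it makes exactly $T$ queries. Answer them as in Section A.1.3, and treat the output $\hat x$ as one more right step. Starting from $p=0$, $w=e_1$ and $\Psi=I_m$, update

$$p_+=p+\frac{v^Tw}{\alpha}\Psi u,\qquad w_+=w-\frac{v^Tw}\alpha E^Tu,\qquad\Psi_+=\Psi-\frac1\alpha\Psi u(Ev)^T.\tag{10}$$

These quantities depend only on revealed data. By (6) and induction,

$$G^T\Psi=E^T,\qquad G^Tp+w=e_1,\qquad w\perp\mathcal V .$$

At the end $\hat x\in\mathcal V$. If $\hat x$ is feasible, then $1=e_1^T\hat x=p^TG\hat x$, so

$$\|G\hat x\|\ge1/\|p\|.\tag{11}$$

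*The size of the certificate.* Condition on the first $j$ steps. Put $k=m-j$ and $X=\|w\|^2\|\Psi\|_F^2$. We use Lemma A.3 and $\mathbb E[1/\chi_k^2]=1/(k-2)$.

In a right step, $\Psi_+=\Psi(I-uu^T)$ and $w_+=(I-vv^T)w-(v^Tw)g/\alpha$, where $g$ has dimension $k$. Hence

$$\mathbb EX_+\le\frac k{k-2}X,\qquad\mathbb E(p_+-p)=0,\qquad\mathbb E\|p_+-p\|^2\le\frac X{k(k-2)}.\tag{12}$$

In a left step, $w_+=(I-vv^T)w$ and $\Psi_+=\Psi(I-uu^T)-\Psi ug^T/\alpha$. Here $g$ has dimension $k-1$ and $\alpha^2\sim\chi^2_{k+1}$, so $\mathbb E\|\Psi_+\|_F^2=\|\Psi\|_F^2$. Since $v$ is uniform in dimension $k+1$, the increment $p_+-p$ has mean zero and second moment at most $X/((k+1)(k-1))$. So (12) holds in this case too.

Initially $X=m$. Multiplying the factors in (12) shows that $\mathbb EX\le m^3/(k(k-1))$ after $j$ steps. There are at most $m/4$ steps. In each of them $k\ge3m/4$, $k-1\ge5m/8$ and $k-2\ge m/2$. The increments of the martingale $p$ are orthogonal, so at the end

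$$\mathbb E\|p\|^2\le\frac m4\cdot\frac{m^3}{(3m/4)^2(5m/8)(m/2)}=\frac{64}{45}<2 .$$

By Markov's inequality, $\|p\|^2\le16$ with probability at least $7/8$.

*Conclusion.* With probability at least $5/8$, all three events occur. Then $A$ respects the profile, and by (11) either $F(\hat x)=\infty$ or

$$F(\hat x)\ge\frac{\bar\lambda_m}{288m}>64\varepsilon m\ge\varepsilon\operatorname{dist}(0,X_\star)^2 .$$

This holds for every seed. By Fubini's theorem, some fixed $A$ that respects the profile causes failure with probability at least $5/8$. ∎

### A.4 Proofs of Theorem 4.4 and Corollary 4.5

#### A.4.1 Proof of Theorem 4.4

The vector $w$ lies in $(\operatorname{range}\Omega)^\perp$, where $S$ is positive definite, so MINRES terminates. Since $H_\rho Z=S$, the output satisfies $y-H_\rho x=w-Sv$. This proves the residual bound.

Fix $\tau=\rho+\theta$ and consider a call that takes $m\ge1$ steps. Let $Q$ be the Lanczos basis of its $m$-dimensional Krylov space, and let $J=Q^TSQ\succeq\rho I$. Let $\vartheta_1,\dots,\vartheta_j$ be the eigenvalues of $J$ above $\tau$, and put $t=\lceil\log_+(2\sqrt\kappa/\eta)/\log(1/q)\rceil$. We claim that

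$$m\le j+t.\tag{13}$$

Let $C_t$ be the degree-$t$ Chebyshev polynomial for $[\rho,\tau]$, scaled so that $C_t(0)=1$. It satisfies $|C_t|\le2q^t$ on that interval. The polynomial

$$\pi(\lambda)=C_t(\lambda)\prod_{i\le j}(1-\lambda/\vartheta_i)$$

obeys the same bound there, vanishes at each $\vartheta_i$, and has $\pi(0)=1$. If (13) fails, then $\deg\pi\le m-1$, so $\pi(S)w=\|w\|Q\pi(J)e_1$. Therefore

$$\|\pi(S)w\|^2\le4q^{2t}\,\tau\,\|w\|^2e_1^TJ^{-1}e_1 .$$

Moreover,

$$\begin{aligned}
\|w\|^2e_1^TJ^{-1}e_1&=\max_{v\in\operatorname{range}Q}\{2w^Tv-v^TSv\}\\
&=\max_{v\in\operatorname{range}Q}\{2y^TZv-(Zv)^TH_\rho Zv\}\le\|y\|^2/\rho .
\end{aligned}$$

Hence $\|\pi(S)w\|\le2\sqrt\kappa\,q^t\|y\|\le\eta\|y\|$. MINRES would then have stopped by step $m-1$, a contradiction. This proves (13), which also holds for $m=0$ with $j=0$.

Let $m_k,j_k,t_k$ be these quantities in the $k$th call. Initially $\nu(S)=N(\theta)$, and $\nu(S)$ never increases. If $j_k\ge2$, then all $j_k$ Ritz vectors are appended, because $\theta\ge\theta_0$. By Lemma A.2, $\nu(S)$ then drops by at least $j_k-1$. It follows that $\sum_k(j_k-1)\le N(\theta)$, and (13) gives

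$$\sum_km_k\le N(\theta)+\sum_k(1+t_k).$$

For the size of $\Omega$, apply Lemma A.2 with $\tau=\rho+\theta_0$. Appending $j\ge2$ columns lowers $\nu(S)$ by at least $j-1\ge j/2$, so at most $2N(\theta_0)$ columns are ever appended. ∎

#### A.4.2 Proof of Corollary 4.5

We use the following case of Theorem 8 of Eckstein and Bertsekas (1992). Suppose $f$ and $h$ are closed, proper and convex, $M$ has full column rank, and a Kuhn–Tucker pair exists. If the distances between the computed and exact $x$-updates in (5) are summable, then $x^k$ and $\rho u^k$ converge to primal and dual solutions.

Both splittings have $M$ of full column rank. A multiplier is $-\nabla f(x_\star)$ for the first and $(\sqrt\rho\,p_\star,-A^Tp_\star)$ for the second. Since $H_\rho\succeq\rho I$, a residual of norm at most $\rho\varepsilon^k$ gives an error of norm at most $\varepsilon^k$. So the cited theorem applies. Then $z^{k+1}=Mx^{k+1}+u^k-u^{k+1}$ converges as well. The vector $y^k$ is an affine function of $z^k-u^k$, so it is bounded.

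Items 2 and 3 follow from Theorem 4.4 with $\theta=\rho$ and $\eta_k=\rho\varepsilon^k/\|y^k\|$; a zero right-hand side costs nothing. Here $1/q=3+2\sqrt2$, so $1/\log(1/q)<0.57$ and $\log(2\sqrt2)/\log(1/q)<1$. ∎

### A.5 Proof of Theorem 4.6

Let $T$ be the claimed bound, and assume $T>0$. We construct a random instance. For every deterministic solver, with probability at least $1-\delta$, the instance will be admissible and the solver will not succeed with fewer than $T$ products. Fubini's theorem then gives the result.

Stop the solver before it reaches $T$ products, and count each output as an extra query. There are then at most $T'=\lceil T\rceil+K$ queries.

*The instance.* Choose $q_1\in(0,q)$ with $(q_1/q)^{T'}\ge\frac23$. For large $n$, put $m=\lceil n/q_1^2\rceil$. Let $G_1\in\mathbb R^{N\times n}$ and $G_2\in\mathbb R^{m\times n}$ be independent standard Gaussian matrices, and set

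$$H=\operatorname{diag}\Big(L\,G_1^TG_1,\ \frac cmG_2^TG_2-\rho I\Big).$$

Below, $o(1)$ denotes a quantity that tends to zero in probability as $n\to\infty$, uniformly in the solver and in $L>0$.

The singular values of $G_2/\sqrt m$ lie within $o(1)$ of $[1-q_1,1+q_1]$. Since $(1+q_1)^2/(1-q_1)^2<\kappa$, we can fix $c$ so that the second block of $H_\rho$ has its spectrum in $[\rho,\rho+\theta]$ with probability tending to one. On that event $H$ is admissible.

Let $y^1=e_1$ in the first block. Let $y^2,\dots,y^K$ be independent uniform unit vectors in the second block. When analyzing one block, we reveal the other for free. If only right steps are used in Section A.1.3, then $G\mathcal V=\mathcal U$, so each step also answers a query to $G^TG$.

*Solves $k\ge2$.* Work in the second block. Let $w=y^k-H_\rho x$ be the Galerkin residual, defined by $x\in\mathcal V$ and $w\perp\mathcal V$. When $y^k$ is revealed, it is independent of $\mathcal V$. Hence $\rho\|x\|\le\|P_{\mathcal V}y^k\|=o(1)$ and $\|w\|=1+o(1)$.

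In a right step, $E^Tu=G_2^Tu\in H_\rho\mathcal V_+$. So the Galerkin residual follows the recursion for $w$ in (10):

$$w_+=(I-vv^T)w-(v^Tw)\,g/\alpha .$$

By Lemma A.3, $\|g\|^2/\alpha^2=q_1^2+o(1)$, and the component of $g/\alpha$ in the direction of $(I-vv^T)w$ is $o(1)$. Therefore $\|w_+\|\ge(q_1-o(1))\|w\|$.

Suppose the solve uses $T_k$ products. After its output $\hat x$ has been added to $\mathcal V$, we have $\|w\|\ge\frac12q^{T_k+1}$ with probability tending to one. The Galerkin residual has the smallest $H_\rho^{-1}$-norm among the residuals of points in $\mathcal V$, so $\|y^k-H_\rho\hat x\|\ge\|w\|/\sqrt\kappa$. Success thus requires

$$T_k\ge\frac{\log(1/(2\sqrt\kappa\,\eta_k))}{\log(1/q)}-1 .$$

*The first solve.* Work in the first block. The projection of $e_1$ onto the null space of $G_1$ has norm $1-o(1)$. Projecting the residual onto this null space shows that, with probability tending to one, success requires $\rho\|\hat x\|\ge(1-\eta_1)/2$. Success also gives $\|H_\rho\hat x\|\le2$, hence $L\|G_1\hat x\|^2\le2\|\hat x\|$. Together these imply

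$$\frac{\|G_1\hat x\|^2}{\|\hat x\|^2}\le\frac{4\rho}{L(1-\eta_1)}.\tag{14}$$

Fix $n$ so large that all the exceptional events so far have total probability at most $\delta/2$.

If the first solve uses fewer than $N$ products, then $\hat x$ lies in $\mathcal V$ after $N$ right steps, where we add arbitrary steps if needed. In the bases $(v_i)$ and $(u_i)$, the restriction of $G_1$ to this space is triangular with diagonal $\alpha_1,\dots,\alpha_N$. Comparing its determinant with its singular values gives

$$\frac{\|G_1\hat x\|}{\|\hat x\|}\ge\frac{\alpha_1\cdots\alpha_N}{\|G_1\|^{N-1}}.$$

The numerator and denominator on the right are almost surely positive and finite. By Lemma A.3, the law of each is the same for every solver and every $L$. For $L$ large enough, (14) therefore holds together with fewer than $N$ products with probability at most $\delta/2$.

Outside an event of probability $\delta$, success requires $N$ products in the first solve and the stated number in each later solve. These add up to $T$. ∎
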